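\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^3}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Nt}{N_{\mathrm{traj}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}[1]{\langle #1\rangle}

\title{Sharp window thresholds for strong- and weak-form learning\\ of dynamical systems from noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of dynamical systems are commonly trained by summing one residual over short windows of a noisy trajectory. For the scalar equation $\dot x=\lambda x$, Park, Hashim, Cheung, Choi and Shin showed that the strong-form estimator diverges as the time step decreases. They also showed that a weak-form estimator, whose test function depends on $\lambda$, diverges as its support shrinks and converges as its support tends to infinity. We determine how long the windows must be. Suppose that $K$ samples are taken on a fixed time interval and that a window holds $\ell$ of them. Among all sliding-window losses, with arbitrary measurable summands, the smallest worst-case parameter error has order $\ell^{-1/2}$ for the scalar equation. For two trajectories of a harmonic oscillator it has order $\min\{1,\ell^{-1/2}+K^{1/2}\ell^{-3/2}\}$. Thus no such loss is consistent for systems unless $\ell/K^{1/3}\to\infty$. Weak-form losses that use no knowledge of the dynamics attain both rates. Moreover, whenever $K^{1/3}\ll\ell\ll K$, a weak-form loss built on a partition of unity is consistent for nonlinear systems in every dimension. This holds uniformly over all models with three bounded derivatives, regardless of their number of parameters.
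\end{abstract}

\noindent\textbf{Key words.} data-driven discovery, weak formulation, measurement noise, test functions, lower bounds

\section{Introduction}

Sparse regression \cite{BPK}, neural differential equations \cite{CRBD} and structure-preserving networks such as GFINNs \cite{ZSK} offer many ways to represent an unknown vector field. Their training procedures tend to share one feature. A residual is computed on a short window of the observed trajectory, and the results are added as the window slides along the record. The strong form uses windows of two samples. A rollout loss uses longer ones. The weak form \cite{MB21} integrates the equation against test functions, whose supports are the windows.

With noisy data, the length of the window matters. In their work on WGFINNs, Park, Hashim, Cheung, Choi and Shin \cite{WG} analyzed this effect for $\dot x=\lambda x$. Their Theorem~4.1 shows that the strong-form estimator diverges as the time step $\Delta t$ tends to zero. Their Theorems~4.2 and~4.3 give an error formula for a single test function and apply it to a three-point rule. The resulting estimator diverges, under Gaussian noise, as the support length $S$ tends to zero, and it converges as $S\to\infty$. That test function is constructed from the unknown $\lambda$, and the convergence requires an unbounded observation interval.

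Sufficient conditions on a fixed interval are known for particular estimators. Write $K$ for the number of time steps and $\ell$ for the number of samples in a window, up to a constant factor. Messenger and Bortz \cite{MB22} treat dictionary models with fixed test functions, so that $\ell\asymp K$. They identify the bias caused by evaluating nonlinear terms at noisy states and remove it by filtering. Gugushvili and Klaassen \cite[Proposition~3.2]{GK} prove consistency of the smooth and match estimator for parametric models when $K^{2/3}(\log K)^{1/3}\ll\ell\ll K$. Kuang and Lin \cite[Theorems~11 and~18]{KL} treat models that are linear in their parameters; for first-order equations their windows are $\ell=K^a$ with $2/3<a<1$. Both of these conditions make the estimated derivative accurate within each window. Kreider, Harlim and Huang \cite{KHH} give a bias--variance decomposition of the weak form regarded as a filter. Minimax bounds for nonparametric vector fields appear in \cite{Sch,SS}; they concern unrestricted estimators and place no condition on windows. We know of no earlier necessary condition that applies to all sliding-window losses.

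This paper gives such a condition and shows that the weak form attains it.
\begin{itemize}
\item Theorem~\ref{thm:lower} is a lower bound for every loss obtained by summing a fixed measurable function over windows. Consistency requires $\ell\to\infty$ for the scalar equation, and $\ell/K^{1/3}\to\infty$ already for two trajectories of a harmonic oscillator.
\item Theorem~\ref{thm:upper} shows that $K^{1/3}\ll\ell\ll K$ suffices for nonlinear systems in any dimension, uniformly over smooth model classes such as neural networks. This halves the exponent $2/3$ above. Theorem~\ref{thm:scalar} shows that $1\ll\ell\ll K$ suffices in the scalar setting of \cite{WG}. In both results the time interval is fixed and the test functions do not depend on the dynamics.
\item Theorem~\ref{thm:rates} combines these bounds. In terms of the support length, the optimal errors have the orders
\[
\Big(\frac{\Delta t}{S}\Big)^{1/2}\quad\text{(scalar equation)},\qquad
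\min\Big\{1,\ \Big(\frac{\Delta t}{S}\Big)^{1/2}+\frac{\Delta t}{S^{3/2}}\Big\}\quad\text{(oscillator)}.
\]
The support may therefore shrink to zero, and the critical scales are $\Delta t$ and $\Delta t^{2/3}$.
\end{itemize}

Section~\ref{sec:setup} describes the data and the class of losses. Section~\ref{sec:method} introduces the weak-form loss used for the upper bounds. Section~\ref{sec:analysis} states the lower and upper bounds, and Section~\ref{sec:examples} shows that they match. Section~\ref{sec:conclusion} concludes. The longer proofs are collected in the appendices.

\section{Problem setup and preliminaries}\label{sec:setup}

Let $x^{(1)},\dots,x^{(\Nt)}$ solve $\dot x=f(x)$ in $\R^d$ on $[0,T]$, with unknown $f$ and unknown initial states. With $\Delta t=T/K$ and $t_k=k\Delta t$, the data are
\[
y_k^{(i)}=x^{(i)}(t_k)+\epsilon_k^{(i)},\qquad k=0,\dots,K.
\]
The noise is centered, and it is independent and identically distributed in $k$. We write $y_k\in\R^D$, $D=d\Nt$, for the vector of all observations at time $t_k$.

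\subsection{Strong and weak formulation-based loss functions}

Let $g$ be a candidate vector field and $\Psi_g$ a one-step integrator for it. Up to normalization and a weighting of the coordinates, the two losses compared in \cite{WG} are
\begin{align}
\cL^{\rm strong}(g)&=\sum_i\sum_{k=1}^K\big|\Psi_g(y^{(i)}_{k-1})-y_k^{(i)}\big|^2,\label{eq:strong}\\
\cL^{\rm weak}(g)&=\sum_i\sum_j\Big|\Delta t\sum_k\big(\dot\phi_j(t_k)\,y_k^{(i)}+\phi_j(t_k)\,g(y_k^{(i)})\big)\Big|^2,\label{eq:weak}
\end{align}
where the $\phi_j$ are equally spaced translates of one compactly supported function.

\subsection{Local loss functions}

Fix an integer $1\le\ell\le K$ and put $J=\lfloor K/\ell\rfloor$. Divide the data into blocks and a remainder,
\[
B_j=(y_{(j-1)\ell},\dots,y_{j\ell-1}),\quad j=1,\dots,J,\qquad R=(y_{J\ell},\dots,y_K).
\]

\begin{definition}\label{def:local}
A statistic $Z$ is \emph{$\ell$-local} if
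\begin{equation}\label{eq:local}
Z=G_0(B_1)+\sum_{j=1}^{J-1}H(B_j,B_{j+1})+G_1(B_J,R)
\end{equation}
for some real-valued Borel functions $G_0,H,G_1$. A loss $\cL$ is $\ell$-local if $\cL(g)$ is an $\ell$-local statistic for every $g$.
\end{definition}

No smoothness or integrability is required. The three functions may depend on $g$, $K$, $\ell$, $T$ and the noise distribution.

Suppose that one function is summed over windows of at most $\ell+1$ consecutive samples, placed along the whole record at a stride that divides $\ell$. Collecting the windows that start in $B_j$ shows that the sum is $\ell$-local. Hence \eqref{eq:strong} is $1$-local for every integrator. The loss \eqref{eq:weak} is $\ell$-local for every test function and overlap, with $\ell$ the number of samples in a support rounded up to a multiple of the stride. Rollout losses, robust penalties, regularization terms and prefilters of finite length are covered as well.

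The definition excludes weights that vary with absolute time and couplings across the whole record. Examples are the time weight in \cite{GK}, the covariance weighting of WENDy \cite{BMD}, and least squares fitting of an entire trajectory. Our lower bound makes no claim about these methods.

For a noise level $\sigma>0$, the results are expressed through
\begin{equation}\label{eq:rate}
\delta=\min\Big\{1,\frac{\sigma}{\sqrt\ell}\Big\},\qquad r=\delta+\delta^2\sqrt{K/\ell}.
\end{equation}
Here $\delta$ is the accuracy with which one window locates the state. If $\sigma^2\le\ell$, then $r=\sigma\ell^{-1/2}+\sigma^2K^{1/2}\ell^{-3/2}$.

\section{Weak formulation-based learning with a partition of unity}\label{sec:method}

Fix an even function $\varphi\in C^2(\R)$ that vanishes outside $[-1,1]$ and satisfies
\begin{equation}\label{eq:pu}
\varphi(s)+\varphi(s-1)=1,\qquad 0\le s\le1.
\end{equation}
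One choice is $\varphi(s)=1-10|s|^3+15s^4-6|s|^5$ on $[-1,1]$. Let $\ell\le K/2$ and $h=\ell\Delta t$. For $\ell\le p\le K-\ell$, the test function $h^{-1}\varphi((t-t_p)/h)$ has support length $S=2h$. Testing one trajectory against it gives an averaged state and a weak derivative,
\[
u_p=\frac1\ell\sum_{|k|<\ell}\varphi(k/\ell)\,y_{p+k},\qquad
v_p=-\frac1{\ell h}\sum_{|k|<\ell}\varphi'(k/\ell)\,y_{p+k}.
\]
We use the $\ell$-local loss
\begin{equation}\label{eq:loss}
\cL^{\rm pu}(g)=h\sum_{i=1}^{\Nt}\sum_{j=1}^{J-1}\big|v^{(i)}_{j\ell}-g(u^{(i)}_{j\ell})\big|^2.
\end{equation}

By \eqref{eq:pu}, the weights in $u_p$ add up to one. For affine $g$, therefore, \eqref{eq:loss} is a constant multiple of \eqref{eq:weak} with these test functions. For nonlinear $g$, it evaluates the model at the averaged state, which avoids the bias described in \cite{MB22}. This device is borrowed from two-step estimators such as those of \cite{GK,KL}. The role of \eqref{eq:pu} is to make the noise in the successive $v_{j\ell}$ telescope. As a result, the loss can be accurate even when the variance of every $v_{j\ell}$ tends to infinity.

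Models are measured by
\[
\|g\|_*=|g(0)|+\sum_{q=1}^3\sup_{\R^d}\|\nabla^qg\|,\qquad
\|g\|_x^2=\sum_{i=1}^{\Nt}\int_0^T|g(x^{(i)}(t))|^2\,dt.
\]
The first quantity is finite for affine fields and for networks with hyperbolic tangent activations, including GFINNs.

\section{Analysis: Lower and upper bounds}\label{sec:analysis}

\subsection{Arbitrary local losses}

A useful loss should at least prefer the true field $f$ to $-f$. The difference $Z=\cL(-f)-\cL(f)$ should then be positive along trajectories of $f$ and negative along their time reversals. For a path $x:[0,T]\to\R^D$, let $\Pr^x$ be the law of the data $y_k=x(t_k)+\epsilon_k$ with $\epsilon_k\sim N(0,\sigma^2I_D)$. Put $\check x(t)=x(T-t)$ and
\[
\err(x)={\Pr}^{x}(Z\le0)+{\Pr}^{\check x}(Z\ge0).
\]

\begin{theorem}\label{thm:lower}
There is $\kappa\in(0,1)$, depending only on $D$, such that the following statements hold for all $\sigma$, $T$, $K$, $\ell$ and every $\ell$-local statistic $Z$.
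\begin{enumerate}
\item[(i)] If the Lipschitz constant of $x$ is at most $\kappa\delta/T$, then $\err(x)\ge10^{-3}$.
\item[(ii)] Let $D\ge4$, identify $\C^2$ with a coordinate subspace of $\R^D$, and let $\Sph$ be its unit sphere. Suppose that $\alpha=2\pi/M$ for a positive integer $M$ and that $\alpha\le\kappa r$. Then there is $x_0\in\Sph$ such that $x(t)=e^{\ii\alpha t/T}x_0$ satisfies $\err(x)\ge10^{-3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

For fixed $\sigma$, part~(i) shows that every loss with bounded windows is inconsistent as $\Delta t\to0$. The failure of the strong form found in \cite{WG} thus cannot be repaired by another integrator, another penalty or a rollout of fixed length. The path in part~(ii) is one trajectory of a linear system in $\R^4$, or equally two trajectories of a planar harmonic oscillator. If $\ell^3/K\to0$, one may take $M=1$: no local loss reliably finds the direction of even a full revolution.

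The idea behind part~(ii) is that the direction-sensitive part of $Z$ behaves like a line integral along the locally averaged data. If its sign is reliable, its circulation around an orbit is positive. The orbit bounds a disk in $\Sph$, so by Stokes' theorem the integrand has a nonzero curl somewhere on $\Sph$. Where the curl is nonzero, the random area swept out by the noise contributes about $\delta^2$ per window, and $\delta^2\sqrt J$ in total. The appendix carries out a discrete version of this argument that needs no regularity of $H$.

\subsection{Weak form loss}

The next theorem shows that \eqref{eq:loss} reaches the same scale $r$ for general nonlinear systems.

\begin{theorem}\label{thm:upper}
Suppose that $\|f\|_*\le C_0$, $|x^{(i)}(0)|\le C_0$, $\E|\epsilon_k^{(i)}|^4\le C_0\sigma^4$ and $r\le1$. Put $\bar r=r+\ell^{-1}$ if $f$ is affine, and $\bar r=r+\ell^{-1}+S^2$ otherwise. There are a constant $C$, depending only on $d,\Nt,T,C_0,\varphi$, and a random variable $\Xi\ge0$ with $\E\,\Xi\le C\bar r$, such that
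\begin{equation}\label{eq:uniform}
\Big|\cL^{\rm pu}(g)-\cL^{\rm pu}(f)-\|g-f\|_x^2\Big|\le\Xi\,\|g-f\|_*+CS\,\|g-f\|_*^2
\end{equation}
simultaneously for all $g$ with $\|g\|_*\le C_0$. Let $\mathcal F$ be any class of such fields, and let $\hat g$ be a measurable minimizer of $\cL^{\rm pu}$ over $\mathcal F$.
\begin{enumerate}
\item[(i)] We have $\E\|\hat g-f\|_x^2\le\inf_{g\in\mathcal F}\|g-f\|_x^2+C(r+\ell^{-1}+S)$.
\item[(ii)] Suppose that $f\in\mathcal F$, that $\|g-f\|_*\le\Lambda\|g-f\|_x$ for all $g\in\mathcal F$, and that $2C\Lambda^2S\le1$. Then $\E\|\hat g-f\|_x\le2C\Lambda\bar r$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:upper}.
\end{proof}

For fixed $\sigma$, the last term in (i) tends to zero whenever $K^{1/3}\ll\ell\ll K$. It depends on the model class only through $C_0$. By Gr\"onwall's inequality, the solution of $\dot x=\hat g(x)$ started at $x^{(i)}(0)$ stays within $\sqrt T e^{C_0T}\|\hat g-f\|_x$ of $x^{(i)}$, so the bound also controls the learned trajectories. The norm comparison in (ii) holds, for example, if $\mathcal F$ lies in a finite-dimensional space on which $\|\cdot\|_x$ is a norm.

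For the scalar linear equation, using every translate of the test function removes the second term of $r$.

\begin{theorem}\label{thm:scalar}
Let $d=\Nt=1$ and $\dot x=\lambda x$, with $C_0^{-1}\le|x(0)|\le C_0$. Suppose that the noise has variance $\sigma^2\le\ell$. Let $\Theta\subset[-C_0,C_0]$ be a closed set containing $\lambda$, and let $\hat\theta$ be a measurable minimizer over $\Theta$ of
\begin{equation}\label{eq:scalarloss}
\Delta t\sum_{p=\ell}^{K-\ell}|v_p-\theta u_p|^2.
\end{equation}
There are $C,S_0>0$, depending only on $T,C_0,\varphi$, such that $S\le S_0$ implies
\[
\E|\hat\theta-\lambda|\le C\big(\sigma\ell^{-1/2}+\ell^{-1}\big).
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:scalar}.
\end{proof}

The loss \eqref{eq:scalarloss} is the weak-form loss \eqref{eq:weak} on the raw data. In contrast to \cite[Theorem~4.3]{WG}, convergence needs neither $S\to\infty$ nor a test function adapted to $\lambda$.

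\section{Examples with matching bounds}\label{sec:examples}

Fix $\sigma>0$ and $T=1$, and let the noise be $N(0,\sigma^2I_D)$. We consider two problems with a parameter $\lambda\in[-1,1]$.
\begin{itemize}
\item \emph{Scalar equation.} One trajectory of $\dot x=\lambda x$ is observed, with $x(0)\in[1/3,1]$.
\item \emph{Harmonic oscillator.} Two trajectories of $\dot x=\ii\lambda x$ in $\C=\R^2$ are observed, with $(x^{(1)}(0),x^{(2)}(0))\in\Sph$.
\end{itemize}
For either problem, define the optimal error of local losses by
\[
\mathcal E(K,\ell)=\inf_{\cL}\ \sup_{\Theta,\ \lambda\in\Theta,\ x(0)}\ \E\max\Big\{|\theta-\lambda|:\theta\in\operatorname*{argmin}_{\Theta}\cL\Big\}.
\]
Here $\cL(\theta)$ ranges over all $\ell$-local losses, and $\Theta$ ranges over the finite subsets of $[-1,1]$.

\begin{theorem}\label{thm:rates}
There is $c>0$ such that, for $1\le\ell\le cK$,
\[
\mathcal E_{\rm scalar}(K,\ell)\asymp\ell^{-1/2},\qquad
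\mathcal E_{\rm oscillator}(K,\ell)\asymp\min\big\{1,\ \ell^{-1/2}+K^{1/2}\ell^{-3/2}\big\},
\]
with constants depending only on $\sigma$. Both orders are attained by losses of the form \eqref{eq:weak}. In particular, $\mathcal E_{\rm scalar}\to0$ if and only if $\ell\to\infty$, and $\mathcal E_{\rm oscillator}\to0$ if and only if $\ell^3/K\to\infty$. The same conclusions hold if $\Theta=[-1,1]$ is fixed and the infimum is taken over $\ell$-local losses that are continuous and convex in $\theta$.
\end{theorem}

\begin{proof}
For fixed $\sigma$ we have $\delta\asymp\ell^{-1/2}$. In the scalar problem, take $\alpha=\kappa\delta$ and $x(t)=e^{\alpha(t-1)}$. For the oscillator, take $\alpha=2\pi/M$ with $M=\lceil2\pi/(\kappa\min\{1,r\})\rceil$, so that $\alpha\asymp\min\{1,r\}$. In each case, the paths in question are admissible with parameter $\alpha$, and their reversals are admissible with parameter $-\alpha$. Apply Theorem~\ref{thm:lower} to $Z=\cL(-\alpha)-\cL(\alpha)$. Under one of the two parameters, the wrong element of $\Theta=\{-\alpha,\alpha\}$ is a minimizer with probability at least $1/2000$. This proves the lower bounds.

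For a convex loss, use $Z=\cL(-\alpha/2)-\cL(\alpha/2)$. If $Z\le0$, some minimizer over $[-1,1]$ is at most $\alpha/2$. If $Z\ge0$, some minimizer is at least $-\alpha/2$. The same bounds follow.

For the oscillator, the upper bound is Theorem~\ref{thm:upper}(ii) with $\Lambda=1$, provided $r\le1$. For the scalar equation, apply Theorem~\ref{thm:scalar} with $\lfloor\ell/2\rfloor$ in place of $\ell$, provided $\lfloor\ell/2\rfloor\ge\max\{1,\sigma^2\}$; the resulting loss is $\ell$-local. In the remaining cases the claimed order is bounded below by a constant, and every error is at most $2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On a fixed time interval, sliding-window losses need $S\gg\Delta t$ for the scalar linear equation and, in general, $S\gg\Delta t^{2/3}$ for systems. The weak form is optimal among these losses at both scales. The second scale comes from an error term that is quadratic in the noise and cancels in the scalar linear case.

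The lower bound is a worst-case statement for Gaussian noise. Its second part applies when $d\ge2$ and $\Nt\ge2$, or when $d\ge4$; we have not determined the threshold for a single trajectory in dimension two or three. We also do not claim that the rate in Theorem~\ref{thm:upper}(i) is optimal for infinite-dimensional classes, and we do not analyze the optimization of the loss.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof uses three classical tools: Hellinger bounds from the two-point method \cite[Chapter~2]{Tsy}, resampling differences in the manner of Efron and Stein \cite{ES}, and Esseen's characteristic function approach to anti-concentration \cite{Ess}. The versions we need are proved below. In this appendix $C$ denotes constants that depend only on $D$, and
\[
\eta=\frac1{\delta\sqrt J},\qquad \tr{t}=\min\{t^2,1\}.
\]

\subsection{Notation and elementary estimates}

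For blocks $a,a',b,b',c$ and a remainder $R$, define
\begin{align*}
A(a,b)&=H(a,b)-H(b,a),\qquad V(b,R)=G_1(b,R)-G_0(b),\\
\tau(a,b,c)&=A(a,b)+A(b,c)+A(c,a),\\
\square(a,a';b,b')&=A(a,b)-A(a',b)-A(a,b')+A(a',b').
\end{align*}
The function $\tau$ changes sign when two arguments are exchanged. Let $P_x$ be the law of a block of $\ell$ independent $N(x,\sigma^2I_D)$ samples. Let $\nu_z$ be $P_z$ conditioned on $|\bar b-z|\le\sigma/\sqrt\ell$, where $\bar b$ is the mean of the block. For $s>0$, put
\[
\rho(x,s)=\E\tr{\square/s},
\]
where the four arguments of $\square$ are independent with law $P_x$.

We argue by contradiction, using the inequality $\err(x)<10^{-3}$ for finitely many paths that are chosen without reference to $Z$. We may then assume that
\begin{equation}\label{eq:nondeg}
\square\ne0\quad\text{Lebesgue almost everywhere.}
\end{equation}
Indeed, add $t\,a_1b_1^2$ to $H(a,b)$, where $a_1,b_1$ are the first coordinates of the blocks. This adds $t(a_1-a_1')(b_1-b_1')(b_1+b_1'-a_1-a_1')$ to $\square$. The resulting zero sets for distinct $t$ are disjoint up to null sets, so all but countably many are null. By the reverse Fatou lemma, the finitely many strict inequalities persist for small $t$.

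\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p,p'$ be Gaussian densities with covariance $\sigma^2I$ and means $\mu,\mu'$. Their total variation distance is at most $\|\sqrt p-\sqrt{p'}\|_2\le|\mu-\mu'|/(2\sigma)$. For $P_x$ and $P_{x'}$, this is at most $|x-x'|/\delta$.
\item[(b)] If $|x-z|\le4\delta$, then $\nu_z\le CP_x$.
\item[(c)] Let $a,b,c$ be independent, each with law $P_x$ or with a law $\nu_z$ for some $|z-x|\le4\delta$. Then $\E\tr{\tau(a,b,c)/s}\le C\rho(x,s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the Cauchy--Schwarz inequality, the formula $\|\sqrt p-\sqrt{p'}\|_2^2=2-2e^{-|\mu-\mu'|^2/(8\sigma^2)}$, and $\delta\le\sigma/\sqrt\ell$.

For (b), the conditioning event has a positive probability that depends only on $D$. On that event, $dP_z/dP_x\le\exp(\ell|\bar b-x|^2/(2\sigma^2))\le e^{25/2}$.

For (c), part (b) lets us assume that all three laws are $P_x$. Take two more independent blocks $a',b'$ with this law, and put $U(a)=A(a',a)-A(a,b')$. Then
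\[
\square(a,a';b,b')-\square(b,a';a,b')=2A(a,b)+U(a)-U(b).
\]
Summing cyclically over $(a,b,c)$ expresses $2\tau$ as a signed sum of six copies of $\square$. It remains to use $\tr{t_1+\dots+t_6}\le6\sum_k\tr{t_k}$.
\end{proof}

\subsection{An inequality along one path}

Let $x$ be a path with Lipschitz constant at most $\alpha/T$. Let $m$ be a positive multiple of $3$, and let $n\ge0$ be an integer, such that
\begin{equation}\label{eq:conds}
4m\max\{n,1\}\le J,\qquad m\alpha\eta\le1,\qquad\alpha\le\delta\max\{n,1\}.
\end{equation}
Put $z_0=x(0)$ and $z_q=x(qT/n)$ for $1\le q\le n$. Let $\mathbf c=(c_0,\dots,c_n)$ be random \emph{reference blocks} such that $c_q\sim\nu_{z_q}$ and any two consecutive ones are independent. Independently of $\mathbf c$ and of each other, take two pairs $(B_1,R')$ and $(B_J,R)$, each consisting of a block and a remainder. Their samples are independent Gaussians with covariance $\sigma^2I_D$ and with means $x(0)$ and $x(T)$, respectively. Define
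\[
Y=A(c_0,B_1)+V(B_1,R'),\qquad Y'=A(c_n,B_J)+V(B_J,R).
\]

\begin{lemma}\label{lem:arc}
Assume \eqref{eq:nondeg} and \eqref{eq:conds}. There are a number $s>0$, determined by $x$, $m$ and $A$, and a function $\pi(\mathbf c)\ge0$ with
\begin{equation}\label{eq:pi}
\E\,\pi(\mathbf c)\le C\big(m^{-1}+m\alpha^2\eta^2+nJ^{-1/2}\big),
\end{equation}
such that the following statements hold.
\begin{enumerate}
\item[(a)] If $n\ge1$, there are points $p_q\in x\big(((q-1)T/n,\,qT/n]\big)$ with $\sum_{q=1}^n\rho(p_q,s)\le24n/J$.
\item[(b)] Suppose that $\err(x)+Cm\alpha\eta+\pi(\mathbf c)<1/800$. Then every number $t$ with $\Pr(Y'-Y\le t\mid\mathbf c)\ge1/4$ satisfies
\[
\sum_{q=1}^nA(c_{q-1},c_q)+t>\frac s{32}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: piecewise constant means.}
Put $I=\lfloor(J-2)/m\rfloor-1$, so that $I\ge2$ and $J/(4m)\le I\le J/m$. Divide the indices $2,\dots,J-1$ into consecutive groups numbered $0,\dots,I$. Each group has $m$ elements, except that the last has between $m$ and $2m-1$. Let $x_i=x(iT/I)$. Draw the blocks of group $i$ from $P_{x_i}$, independently of each other and of everything else.

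Compare $(B_1,\dots,B_J,R)$ with data from $\Pr^x$, and $(B_J,\dots,B_1,R')$ with data from $\Pr^{\check x}$. In both comparisons, the means of corresponding samples differ by at most $C\alpha m/J$. Since $K+1\le2J\ell$, Lemma~\ref{lem:basic}(a) bounds both total variation distances by $Cm\alpha\eta$. The difference of the values of $Z$ on our two sequences is
\[
W=\sum_{j=1}^{J-1}A(B_j,B_{j+1})+V(B_J,R)-V(B_1,R').
\]
It is independent of $\mathbf c$, and
\begin{equation}\label{eq:Wpos}
\Pr(W\le0)\le\err(x)+Cm\alpha\eta.
\end{equation}

\emph{Step 2: the scale $s$.}
By \eqref{eq:nondeg}, $\rho(x_i,s)$ decreases continuously from $1$ to $0$ as $s$ runs over $(0,\infty)$. Choose $s$ such that
\begin{equation}\label{eq:scale}
\sum_{i=0}^I\rho(x_i,s)=\frac3m.
\end{equation}
Suppose that $n\ge1$. Since $n\le I$, each of the sets $\{i:(q-1)/n<i/I\le q/n\}$, $1\le q\le n$, has at least $I/(2n)$ elements. Let $i_q$ minimize $\rho(x_i,s)$ over the $q$th set, and put $p_q=x_{i_q}$. Then $\sum_q\rho(p_q,s)\le6n/(mI)\le24n/J$, which proves (a).

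\emph{Step 3: a decomposition of $W$.}
Assign to the blocks of group $i$ the reference block $c_q$, where $q$ is the number of indices among $i_1,\dots,i_n$ that are at most $i$. Then $|x_i-z_q|\le\delta$. Assign $c_0$ to $B_1$ and $c_n$ to $B_J$. If $c$ is assigned to $B_j$, write
\[
A(B_j,B_{j+1})=\tau(c,B_j,B_{j+1})+A(c,B_{j+1})-A(c,B_j).
\]
The assignment changes only at the first block $B^q$ of a group $i_q$. There we also use
\[
A(c_{q-1},B^q)=A(c_{q-1},c_q)+A(c_q,B^q)-\tau(c_{q-1},c_q,B^q).
\]
The sum over $j$ telescopes and gives
\begin{equation}\label{eq:decomp}
W=\sum_{q=1}^nA(c_{q-1},c_q)+Y'-Y+F_0+F_1-F_2.
\end{equation}
Here $F_0$ is the sum of $\tau(c,B_j,B_{j+1})$ over the pairs $(j,j+1)$ inside a group, $F_1$ is the sum over the other $I+2$ pairs, and $F_2=\sum_q\tau(c_{q-1},c_q,B^q)$.

\emph{Step 4: $F_1$ and $F_2$ are small.}
Define $\pi(\mathbf c)=\Pr(|F_1-F_2|>s/32\mid\mathbf c)$. Markov's inequality, Lemma~\ref{lem:basic}(c) and part (a) give
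\[
\Pr(|F_2|>s/64)\le64\sum_q\E\min\{|\tau(c_{q-1},c_q,B^q)|/s,1\}\le C\sum_q\sqrt{\rho(p_q,s)}\le CnJ^{-1/2}.
\]

The pairs in $F_1$ are disjoint, so its terms are independent given $\mathbf c$. Fix $\mathbf c$ and one such pair $e$. Let $c$ be its reference block, and let $p,p'$ be the densities of its left and right blocks. By Lemma~\ref{lem:basic}(a), $\|\sqrt p-\sqrt{p'}\|_2\le\chi:=\alpha/(I\delta)$, and
\[
(I+2)\chi^2\le8m\alpha^2\eta^2\le8.
\]
Let $\gamma_e$ and $\gamma'_e$ be the means of $\tr{\tau(c,\cdot,\cdot)/s}$ under $p\otimes p$ and $p\otimes p'$. The inequality $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$ gives $\gamma'_e\le2\gamma_e+2\chi^2$. The truncated term $\tilde\tau_e=(\tau/s)\mathbf 1_{\{|\tau|\le s\}}$ is antisymmetric in the two blocks, so it has mean zero under $p\otimes p$. Factoring $p'-p=(\sqrt{p'}-\sqrt p)(\sqrt{p'}+\sqrt p)$ and using the Cauchy--Schwarz inequality, we obtain
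\[
|\E(\tilde\tau_e\mid\mathbf c)|\le\chi\big(\sqrt{\gamma_e}+\sqrt{\gamma'_e}\big).
\]
Consequently,
\[
\E\Big[\Big(\sum_e\tilde\tau_e\Big)^2\,\Big|\,\mathbf c\Big]\le\sum_e\gamma'_e+2(I+2)\chi^2\sum_e(\gamma_e+\gamma'_e)\le C\sum_e(\gamma_e+\chi^2).
\]
The conditional probability that truncation changes some term is at most $\sum_e\gamma'_e$. If the left block of $e$ has law $P_{x_i}$, then $\E\gamma_e\le C\rho(x_i,s)$ by Lemma~\ref{lem:basic}(c). Each $i$ occurs in this way at most twice. Hence \eqref{eq:scale} and Chebyshev's inequality give $\Pr(|F_1|>s/64)\le C(m^{-1}+m\alpha^2\eta^2)$. This proves \eqref{eq:pi}.

\emph{Step 5: $F_0$ is not small.}
Fix $\mathbf c$. Split the first $m$ blocks of each group into consecutive triples. Consider two operations: replacing the first block of every triple by an independent copy, and doing the same for the second block of every triple. Form the alternating sum of the four values of $F_0$ obtained by applying neither operation, one of them, or both. Only the terms affected by both operations remain. The result is
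\[
X=\sum_{\text{triples}}\square(a,a';b,b'),
\]
where $a,b$ are the first two blocks of a triple and $a',b'$ are their copies. The summands are independent, and $\sum\E\tr{\square/s}=1$ by \eqref{eq:scale}.

Given $b$ and $b'$, a summand is the difference of two independent, identically distributed variables. Its characteristic function therefore takes values in $[0,1]$. Since $1-(\sin y)/y\ge\tr{y}/7$ for $y\neq0$,
\[
\int_0^1\sum_{\text{triples}}\big(1-\E\cos(\omega\square/s)\big)\,d\omega\ge\frac17.
\]
For some $\omega\in[0,1]$, then, $\E\cos(\omega X/s)\le e^{-1/7}<7/8$. On the other hand,
\[
1-\E\cos(\omega X/s)\le\tfrac1{32}+2\Pr(|X|>s/4).
\]
Thus $\Pr(|X|>s/4)>3/64$. As $X$ is a signed sum of four copies of $F_0$, we get $\Pr(|F_0|>s/16\mid\mathbf c)>3/256$. Reversing the order of the blocks within every group preserves their joint law and changes $F_0$ to $-F_0$. Therefore
\[
\Pr(F_0<-s/16\mid\mathbf c)>3/512.
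\]

\emph{Step 6: proof of (b).}
Given $\mathbf c$, the variable $F_0$ is independent of $(Y,Y')$. The event $\{F_0<-s/16,\ Y'-Y\le t\}$ thus has conditional probability greater than $3/2048>1/800$. By \eqref{eq:Wpos} and the hypothesis of (b), it intersects $\{W>0,\ |F_1-F_2|\le s/32\}$. Evaluating \eqref{eq:decomp} on the intersection proves (b).
\end{proof}

\subsection{Proof of part (i)}

We prove part (i) with a constant $\kappa_1\le1/4$; it then holds for every $\kappa\le\kappa_1$. Let $\alpha=\kappa_1\delta$, and suppose that $\err(x)<10^{-3}$. We first choose a large multiple $m$ of $3$ and then a small $\kappa_1$, both depending only on $D$.

If $J<4m$, Lemma~\ref{lem:basic}(a) bounds the total variation distance between $\Pr^x$ and $\Pr^{\check x}$ by $\kappa_1\sqrt{2m}\le1/2$. Then $\err(x)\ge1/2$, a contradiction.

If $J\ge4m$, apply Lemma~\ref{lem:arc} with $n=0$. We have $\alpha\eta\le\kappa_1$. With the stated choice of constants, \eqref{eq:conds} holds, and by \eqref{eq:pi} the hypothesis of Lemma~\ref{lem:arc}(b) holds for some value of $c_0$. Given $c_0$, the variables $Y$ and $Y'$ are independent. Their laws are within total variation distance $\alpha/\delta\le1/4$, again by Lemma~\ref{lem:basic}(a). Hence $\Pr(Y'\le Y\mid c_0)\ge1/2-1/4$. Taking $t=0$ gives $0>s/32$, a contradiction. \qed

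\subsection{Proof of part (ii)}

\emph{Step 1: parameters.}
By part (i), we may assume that $\alpha>\kappa_1\delta$. Take $\kappa\le\kappa_1/2$. Then $\alpha\le\kappa r$ and $K/\ell\le2J$ imply $\alpha\le3\kappa\delta^2\sqrt J$, and hence $\eta\le3\kappa/\kappa_1$. Put
\[
n=\lceil\alpha/\delta\rceil,\qquad Q=Mn,\qquad m=m_0M,
\]
where $m_0$ is a multiple of $3$. We will choose $m_0$ large and then $\kappa$ small. The constants $C$ may depend on $\kappa_1$, but not on $m_0$ or $\kappa$. We have $n\le C\alpha/\delta$ and $2\pi/\delta\le Q\le C/\delta$. It follows that
\begin{equation}\label{eq:params}
\frac Q{\sqrt J}\le C\kappa,\qquad\frac{Qn}{\sqrt J}\le C\kappa,\qquad m\alpha\eta\le Cm_0\kappa,\qquad\frac{mn}J\le Cm_0\kappa.
\end{equation}
In particular, \eqref{eq:conds} holds for small $\kappa$.

Choose finitely many orbits $\{e^{\ii\vartheta}w:\vartheta\in\R\}$, each with a base point $w\in\Sph$, such that every point of $\Sph$ is within distance $\delta$ of one of them. Starting at its base point, divide each orbit into $M$ arcs of length $\alpha$. Each arc is traced by a path of the kind considered in part (ii). Suppose that all these paths have $\err<10^{-3}$.

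Lemma~\ref{lem:arc} attaches a scale $s$ to every arc. Select an orbit for which the sum of its $M$ scales is largest. Call that sum $\Sigma$ and the base point $w$. Divide every arc of every orbit into $n$ equal half-open subarcs. Lemma~\ref{lem:arc}(a) marks one point $p$ in each subarc. Write $s(p)$ for the scale of its arc and $\rho(p)=\rho(p,s(p))$. By the Cauchy--Schwarz inequality on each arc, the $Q$ marked points of any chosen orbit satisfy
\begin{equation}\label{eq:marked}
\sum_p\rho(p)\le\frac{24Q}J,\qquad\sum_ps(p)\sqrt{\rho(p)}\le\frac{5n\Sigma}{\sqrt J}.
\end{equation}

\emph{Step 2: the circulation is large.}
Let $\zeta=e^{2\pi\ii/Q}$. Draw independent blocks $c_q\sim\nu_{\zeta^qw}$, with $q$ taken modulo $Q$, and define
\[
\Gamma=\sum_{q=1}^QA(c_{q-1},c_q).
\]
Use these as reference blocks for the $M$ arcs of the selected orbit. By \eqref{eq:pi} and \eqref{eq:params}, the sum of the corresponding $M$ functions $\pi(\mathbf c)$ has mean at most $C(m_0^{-1}+m_0\kappa^2+\kappa)$. Choose $m_0$ and then $\kappa$ so that this mean is less than $1/16000$, and so that the term $Cm\alpha\eta$ in Lemma~\ref{lem:arc}(b) is less than $1/8000$. By Markov's inequality, the hypothesis of Lemma~\ref{lem:arc}(b) then holds on all $M$ arcs with probability greater than $1/2$.

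Given the reference blocks, let $\mu_k$ be the smallest median of $Y$ on the $k$th arc. The variable $Y'$ on that arc has the same conditional law as $Y$ on the next arc. Since $Y$ and $Y'$ are conditionally independent, $Y'-Y\le\mu_{k+1}-\mu_k$ with conditional probability at least $1/4$. Apply Lemma~\ref{lem:arc}(b) with $t=\mu_{k+1}-\mu_k$ and sum around the orbit. The medians cancel, and we obtain
\begin{equation}\label{eq:large}
\Pr(\Gamma>\Sigma/32)>\tfrac12.
\end{equation}

\emph{Step 3: the circulation is small.}
Let $w^\perp\in\Sph$ be orthogonal to $w$ in the Hermitian inner product. Let $\beta$ be uniform modulo $Q$ and independent of the $c_q$. Define points of $\Sph$ by
\[
z^\beta_{k,q}=\cos\Big(\frac{\pi k}{2Q}\Big)\zeta^qw+\sin\Big(\frac{\pi k}{2Q}\Big)\zeta^\beta w^\perp,\qquad0\le k\le Q,\quad q\bmod Q.
\]
These are the vertices of a polar grid on a disk. The ring $k=0$ is the boundary, and the ring $k=Q$ is a single vertex. Split every quadrilateral of the grid into two triangles. Each triangle can be assigned a label $(k,q)$, with $k<Q$, so that its vertices are within $2\delta$ of $z^\beta_{k,q}$ and each label is used at most twice.

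Keep the blocks $c_q$ on the boundary. Given $\beta$, place an independent block with law $\nu_z$ at every other vertex $z$. Since $A$ is antisymmetric, the interior edges cancel when the triangles are oriented consistently. Thus
\begin{equation}\label{eq:stokes}
\Gamma=\sum_{\text{triangles}}\tau,
\end{equation}
where each $\tau$ is evaluated at the three blocks of the triangle.

Fix $k<Q$. The $Q^2$ pairs $(q,\beta)$ fall into $Q$ classes according to $\beta-q$. The points $z^\beta_{k,q}$ in one class have the form $\zeta^jz$, $j\bmod Q$. Choose a point $z'$ on one of the chosen orbits with $|z'-z|\le\delta$. The points $\zeta^jz'$ lie in distinct subarcs of that orbit, and each subarc has length $2\pi/Q\le\delta$. Attach to $\zeta^jz$ the marked point of the subarc that contains $\zeta^jz'$. In this way every class uses each marked point of a single orbit exactly once.

Now consider a triangle, and let $p$ be the marked point attached to its label. All three vertices are within $4\delta$ of $p$. By Lemma~\ref{lem:basic}(c),
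\[
\Pr\big(|\tau|>s(p)\mid\beta\big)\le C\rho(p),\qquad
\E\big(|\tau|\mathbf 1_{\{|\tau|\le s(p)\}}\mid\beta\big)\le Cs(p)\sqrt{\rho(p)}.
\]
Sum these bounds over $q$ and average over $\beta$, applying \eqref{eq:marked} to each class. Then sum over the $Q$ values of $k$. The probability that some triangle has $|\tau|>s(p)$ is at most $CQ^2/J$. The sum of the truncated absolute values has mean at most $CQn\Sigma/\sqrt J$. By \eqref{eq:stokes}, Markov's inequality and \eqref{eq:params},
\[
\Pr(\Gamma>\Sigma/32)\le C\Big(\frac{Q^2}J+\frac{Qn}{\sqrt J}\Big)\le C\kappa.
\]
For small $\kappa$, this contradicts \eqref{eq:large}. \qed

\section{Proofs of the weak form estimates}

In this appendix, constants have the dependence stated in the respective theorem. Under the hypotheses of either theorem, $\delta=\sigma/\sqrt\ell\le1$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

It suffices to prove \eqref{eq:uniform} for one trajectory and then sum over the trajectories. The solution and its first three derivatives are bounded by $C$. Write
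\[
u_p=\bar u_p+\xi_p,\qquad v_p=\bar v_p+h^{-1}\xi'_p,
\]
where $\bar u_p,\bar v_p$ are the means and
\[
\xi_p=\frac1\ell\sum_{|k|<\ell}\varphi(k/\ell)\epsilon_{p+k},\qquad
\xi'_p=-\frac1\ell\sum_{|k|<\ell}\varphi'(k/\ell)\epsilon_{p+k}.
\]
Independence gives $\E|\xi_p|^4+\E|\xi'_p|^4\le C\delta^4$. Since the weights in $u_p$ add up to one, $|\bar u_p-x(t_p)|\le Ch$.

\emph{Step 1: bias.}
Because $\varphi'$ is odd, $\bar v_p$ is a Riemann sum with mesh $1/\ell$ for the function $s\mapsto-\varphi'(s)[x(t_p+hs)-x(t_p)]/h$. This function has Lipschitz constant at most $C$. Integrating by parts, and treating $\bar u_p$ as a Riemann sum too, we find
\[
\bar v_p=\int\varphi(s)f(x(t_p+hs))\,ds+O(\ell^{-1}),\qquad
\bar u_p=\int\varphi(s)x(t_p+hs)\,ds+O(\ell^{-1}).
\]
We have $\int\varphi=1$ and $\int s\varphi(s)\,ds=0$. Taylor expansion therefore gives
\begin{equation}\label{eq:bias}
|\bar v_p-f(\bar u_p)|\le C(\ell^{-1}+h^2).
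\end{equation}
If $f$ is affine, it commutes with the integral and the term $h^2$ is absent.

\emph{Step 2: expansion of the loss.}
Let $w=g-f$. For the rest of this proof, $p$ runs over $\ell,2\ell,\dots,(J-1)\ell$. We have
\begin{equation}\label{eq:expand}
\cL^{\rm pu}(g)-\cL^{\rm pu}(f)=h\sum_p|w(u_p)|^2-2h\sum_pw(u_p)\cdot\big(\bar v_p-f(u_p)\big)-2\sum_pw(u_p)\cdot\xi'_p.
\end{equation}
By comparison with a Riemann sum, the first term differs from $\|w\|_x^2$ by at most
\[
C\|w\|_*^2\Big(h+h\sum_p\big(|\xi_p|+|\xi_p|^2\big)\Big).
\]
The absolute value of the second term is at most
\[
C\|w\|_*\,h\sum_p(1+|\xi_p|)\big(|\bar v_p-f(\bar u_p)|+|\xi_p|\big).
\]
The two random sums, including their factors $h$, do not depend on $g$. By \eqref{eq:bias}, they have mean at most $C\bar r$. Since $\|w\|_*\le2C_0$, these terms satisfy a bound of the form \eqref{eq:uniform}.

\emph{Step 3: the derivative noise.}
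Expand $w$ to second order at $\bar u_p$. Then
\[
\sum_pw(u_p)\cdot\xi'_p=\sum_{q=0}^2\frac1{q!}\sum_p\nabla^qw(\bar u_p)\big[\xi_p^{\otimes q}\big]\cdot\xi'_p+\mathcal R,\qquad
|\mathcal R|\le\|w\|_*\sum_p|\xi_p|^3|\xi'_p|.
\]
The sum bounding $\mathcal R$ has mean at most $CJ\delta^4\le Cr^2\le Cr$. Define the partial sums
\[
\Pi^{(q)}_j=\sum_{k=1}^j\xi_{k\ell}^{\otimes q}\otimes\xi'_{k\ell}.
\]
For $q\le2$, the coefficients $\nabla^qw(\bar u_p)$ are bounded by $C\|w\|_*$, and consecutive ones differ by at most $Ch\|w\|_*$. Summation by parts bounds the $q$th term of the expansion by
\[
C\|w\|_*\Big(\big|\Pi^{(q)}_{J-1}\big|+h\sum_{j<J}\big|\Pi^{(q)}_j\big|\Big).
\]
The expression in parentheses does not depend on $g$. Since $hJ\le T$, it remains to show that $\E|\Pi_j^{(q)}|\le Cr$ for all $j$.

For $q=0$, differentiate \eqref{eq:pu} to obtain
\begin{equation}\label{eq:telescope}
\xi'_p=\omega_p-\omega_{p-\ell},\qquad\omega_p=-\frac1\ell\sum_{k=0}^{\ell-1}\varphi'(k/\ell)\epsilon_{p+k}.
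\end{equation}
Thus $\Pi_j^{(0)}=\omega_{j\ell}-\omega_0$ and $\E|\Pi_j^{(0)}|\le C\delta$.

For $q=1,2$, the mean of a summand is a multiple of $\sum_k\varphi(k/\ell)^q\varphi'(k/\ell)$, which vanishes by parity. The summands of $\Pi^{(q)}_j$ with even index are independent, and so are those with odd index. Computing variances gives $\E|\Pi_j^{(1)}|\le C\delta^2\sqrt J\le Cr$. For $q=2$, we use the inequality of von Bahr and Esseen \cite{vBE}: independent centered real variables satisfy $\E|\sum X_k|^a\le2\sum\E|X_k|^a$ for $1\le a\le2$. Applying it to each coordinate with $a=4/3$ gives
\[
\E\big|\Pi_j^{(2)}\big|\le C(J\delta^4)^{3/4}\le Cr^{3/2}\le Cr.
\]
Adding the random factors found in Steps 2 and 3 defines $\Xi$ and proves \eqref{eq:uniform}.

\emph{Step 4: minimizers.}
For (i), apply \eqref{eq:uniform} to $\hat g$ and to any $g\in\mathcal F$, use $\cL^{\rm pu}(\hat g)\le\cL^{\rm pu}(g)$, and enlarge $C$. Under the assumptions of (ii),
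\[
0\ge\cL^{\rm pu}(\hat g)-\cL^{\rm pu}(f)\ge\tfrac12\|\hat g-f\|_x^2-\Lambda\,\Xi\,\|\hat g-f\|_x.
\]
Hence $\|\hat g-f\|_x\le2\Lambda\Xi$. \qed

\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

We keep the preceding notation, but $p$ now runs over all integers from $\ell$ to $K-\ell$. Put
\[
\Omega=\Delta t\sum_pu_p^2,\qquad\bar\Omega=\Delta t\sum_p\bar u_p^2,\qquad U=\Delta t\sum_pu_p(v_p-\lambda u_p).
\]
For small $S_0$ we have $\bar\Omega\ge1/C$. Also, $\E|\Omega-\bar\Omega|\le C\delta$. Comparing the loss at $\hat\theta$ and at $\lambda$ gives $\Omega|\hat\theta-\lambda|\le2|U|$, so that
\[
\bar\Omega\,|\hat\theta-\lambda|\le2|U|+2C_0|\Omega-\bar\Omega|.
\]
It remains to bound
\[
U=\Delta t\sum_pu_p(\bar v_p-\lambda\bar u_p-\lambda\xi_p)+\frac1\ell\sum_p\bar u_p\xi'_p+\frac1\ell\sum_p\xi_p\xi'_p.
\]
By the affine case of \eqref{eq:bias}, the first term has mean absolute value at most $C(\delta+\ell^{-1})$. For the second, split the sum into the $\ell$ residue classes of $p$. Summation by parts and \eqref{eq:telescope} bound the mean absolute value of the sum over each class by $C\delta$.

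For the third term, extend $\epsilon_k$ by zero outside $\{0,\dots,K\}$, so that $\xi_p$ and $\xi'_p$ are defined for all $p\in\mathbb Z$. The substitution $p\mapsto k+k'-p$ shows that
\[
\sum_{p\in\mathbb Z}\varphi\Big(\frac{k-p}\ell\Big)\varphi'\Big(\frac{k'-p}\ell\Big)
\]
is antisymmetric in $(k,k')$. Therefore $\sum_{p\in\mathbb Z}\xi_p\xi'_p=0$ for every realization of the scalar noise. Fewer than $4\ell$ nonzero terms of this sum lie outside $\ell\le p\le K-\ell$, and each has mean absolute value at most $C\delta^2$. The third term thus has mean absolute value at most $C\delta^2$. Altogether $\E|U|\le C(\delta+\ell^{-1})$, which proves the theorem. \qed

\end{document}
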